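\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Stochastic Multiplicative Weights Concentrates on\\ Pure Strategies: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents who repeatedly play a zero-sum game, sample their actions, and learn by the multiplicative weights update (MWU) with fixed learning rates. Bailey, Nagarajan and Piliouras showed that, for two agents with distinct payoffs and small learning rates, the time-averaged distribution of the mixed strategies concentrates on the pure strategies. We prove this in about a page from Jensen's inequality and a telescoping sum, using neither Nash equilibria nor Markov chain theory. The same proof covers all learning rates and all network zero-sum games without ties, and it gives the rate $O(1/\log T)$.
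\end{abstract}

\begin{figure}[!h]
\centering
\begin{tikzpicture}[xscale=1.05,yscale=0.75]
\fill[gray!15] (4,0) rectangle (7,3.7);
\draw[->] (0,0)--(7.3,0);
\draw[->] (0,0)--(0,3.7) node[above]{\small $-\ln(\text{probability})$};
\draw[thick] (0,3.2)--(2,2.7)--(4.5,3.4)--(7,3.1);
\draw[thick,blue] (0,1.2)--(2,0.12)--(4.8,0.12)--(7,1.4);
\draw[thick,dashed] (0,0.12)--(1.6,0.12)--(3.4,1.1)--(5.1,0.12)--(7,0.12);
\node[right] at (7.3,3.1) {\small rarely played in the window};
\node[right,blue] at (7.3,1.4) {\small height comparable to $L$};
\node[right] at (7.3,0.2) {\small height much less than $L$};
\node[below] at (4,0) {\small $t-L$};
\node[below] at (7,0) {\small $t$};
\end{tikzpicture}
\caption{A Schematic of the Proof. Each curve follows one strategy. The amount of randomization in the shaded window is bounded in terms of the final heights, weighted by how often the strategies were played in the window. Only heights comparable to $L$ matter, and a given height is comparable to $L$ on only a few scales.}
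\label{fig:window}
\end{figure}

\section{Introduction}

When both players of a zero-sum game use MWU with a small learning rate, their average play approximates a Nash equilibrium \cite{FS}. The individual iterates behave differently: they move away from an interior equilibrium and toward the boundary \cite{BP18,Cheung}. Bailey, Nagarajan and Piliouras \cite{BNP} found that sampling makes this effect extreme. Agents who learn from realized actions spend nearly all of their time close to \emph{pure} strategies.

Their proof has several stages. The process is shown to be a Feller chain, so that its time averages accumulate at stationary distributions. The strategy space is then split into faces, and each face falls into one of two cases. If the game on the face has an interior equilibrium, they use a drift estimate derived from the divergence theorem of \cite{BP18}. If it has none, they use convergence of average play to approximate equilibria, which is where the learning rate must be small. Yet the theorem itself mentions neither equilibria nor stationary distributions.

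\medskip
\textit{Can concentration on pure strategies be read directly from the update rule?}
\medskip

We know of no other proof of the theorem, although there has been related work since. Engel and Piliouras \cite{EP} use Lyapunov functions to prove an analogue for replicator dynamics with Brownian noise. Drift toward the boundary under noisy regularized learning is studied in \cite{CLM,LMBB}. D'Andrea, Gensbittel and Renault \cite{DGR} treat the same process as \cite{BNP} in general games, but their subject is the limit of the iterates, when one exists.

\medskip
\noindent{\bf Results and techniques.}
We give a direct proof of the main theorem of \cite{BNP}. It applies to arbitrary learning rates and to network games (Theorem~\ref{thm:main}), two extensions anticipated but left open there. By Jensen's inequality, the expected logarithms of MWU's normalizing constants, suitably summed, measure how far the agents are from pure play. We bound this quantity over a window of $L$ rounds by comparing the agents with \emph{their own empirical play in that window}. Because the game is zero-sum, the payoffs cancel exactly. Averaging over $L$ then finishes the proof (Theorem~\ref{thm:average} and Figure~\ref{fig:window}). The whole argument is in Appendix~\ref{app:main}. An almost sure version, the classification of stationary distributions, and sublinear regret follow as corollaries.

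Several ingredients have precedents. Tracking the cross-entropy from a reference strategy, and using convexity to sign its drift, is the method of \cite{BP18,BNP}, where the reference is an equilibrium. The Jensen gap that appears is known in online learning as the mixability gap \cite{REGK}. The closest argument we know is that of Hofbauer and Imhof \cite[Corollary~3.5]{HI}. They rule out positive recurrence of a zero-sum replicator diffusion by using long-run average play and the ergodic theorem to force an It\^o correction to vanish. Finally, the observation that a strategy which is far behind takes no part in a short window goes back to Robinson's analysis of fictitious play \cite{Robinson}. Our average over window lengths does the job of her induction on the size of the game.

\section{Preliminaries \& Model}

\subsection{Network Zero-Sum Games}

There are $N$ agents. Agent $i$ has a finite set $\cS_i$ of pure strategies. We take these sets to be disjoint and put $d=\sum_i|\cS_i|$. A mixed profile is a vector $x\in\mathbb{R}_{\ge0}^d$ with $\sum_{a\in\cS_i}x_a=1$ for every $i$. The mixed profiles form a polytope $\cX$, whose set of vertices $\cV$ consists of the pure profiles.

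Let $M$ be the $d\times d$ matrix whose $(i,j)$ block is the payoff matrix of agent $i$ against agent $j$, with zero diagonal blocks. Strategy $a$ then earns $(Mx)_a$ against the profile $x$. In a \emph{network zero-sum game} $M^\top=-M$, and therefore
\begin{equation}\label{eq:zs}\tag{Zero-Sum}
\langle x,Mx\rangle=0\qquad\text{for all }x\in\cX.
\end{equation}
A 2-agent zero-sum game with payoff matrix $A$ has $M=\left[\begin{smallmatrix}0&A\\-A^\top&0\end{smallmatrix}\right]$.

The game is \emph{without ties} if, for every $\xi\in\cV$ and every $i$, the payoffs $(M\xi)_a$, $a\in\cS_i$, are distinct. For two agents this means that no row or column of $A$ contains a repeated entry.

\subsection{Stochastic MWU}

Fix learning rates $\eta_i>0$ and an initial profile $X^0\in\cX$, which may be random. In round $t$ the agents independently sample strategies from the current profile $X^t$, producing a pure profile $\xi^t\in\cV$. If $\cF_t$ denotes the history before this draw, then $\E[\xi^t\mid\cF_t]=X^t$. The agents update using the realized payoffs:\footnote{This is the process that \cite[Section~2.3]{BNP} defines as Stochastic FTRL with the entropy regularizer. The multiplicative formula displayed there has the opponents' mixed strategies in the exponent; in accordance with that definition, they stand for the sampled actions.}
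\begin{equation}\label{eq:mwu}\tag{Stochastic MWU}
X_a^{t+1}=\frac{X_a^t\exp\big(\eta_i(M\xi^t)_a\big)}{\sum_{b\in\cS_i}X_b^t\exp\big(\eta_i(M\xi^t)_b\big)},\qquad a\in\cS_i.
\end{equation}

\subsection{Time Averages}

The time average of the process is the probability measure
\begin{equation}\tag{Time Average}
\mu_T=\frac1T\sum_{t=1}^T\operatorname{Law}(X^t)
\end{equation}
on $\cX$. This is the object written $\bar X^T$ in \cite[Theorem~8 and Appendix~F]{BNP}. Convergence of measures means weak convergence, that is, convergence of the integral of every continuous function. A \emph{mixture of pure strategies} is a probability measure supported on $\cV$.

\section{Concentration on Pure Strategies}

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
Consider \eqref{eq:mwu} in a network zero-sum game without ties, with any positive learning rates and any initial profile. Then
\begin{enumerate}
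\item $\{\mu_T\}_{T\ge1}$ has a convergent subsequence;
\item the limit of every convergent subsequence is a mixture of pure strategies.
\end{enumerate}
\end{restatable}

Theorem~8 of \cite{BNP} is the special case of two agents, a matrix $A$ with distinct entries, and small learning rates. The weaker condition on rows and columns mentioned after that theorem, which admits Matching Pennies, is also covered. Some condition on ties is needed, since nothing moves when $M=0$.

We prove Theorem~\ref{thm:main} by exhibiting a continuous function $G\ge0$ that vanishes only on $\cV$ and satisfies $\int G\,d\mu_T\to0$.

\subsection{Measuring Randomization by the Normalizing Constants}

We build $G$ from the denominators in \eqref{eq:mwu}. For $x\in\cX$ and $\xi\in\cV$, let
\[
w_i(x,\xi)=\frac1{\eta_i}\ln\sum_{a\in\cS_i}x_a\exp\big(\eta_i(M\xi)_a\big),
\qquad
G(x)=\E_{\xi\sim x}\sum_{i=1}^N w_i(x,\xi),
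\]
where $\xi\sim x$ means that the agents sample independently from $x$.

\begin{restatable}{lemma}{GapLemma}\label{lem:gap}
In every network zero-sum game, $G$ is continuous and nonnegative on $\cX$. If the game is without ties, then $G(x)>0$ for all $x\notin\cV$.
\end{restatable}

\subsection{Averaging over Windows}

Our estimate involves the largest weighted entropy of a profile and the largest payoff difference:
\[
H=\sum_{i=1}^N\frac{\ln|\cS_i|}{\eta_i},
\qquad
C=\max_i\ \max_{a,b\in\cS_i}\ \max_{\xi\in\cV}\ \big[(M\xi)_a-(M\xi)_b\big].
\]

\begin{restatable}{theorem}{AverageTheorem}\label{thm:average}
In every network zero-sum game, for all positive learning rates, all initial profiles and all $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\,G(X^t)\le\frac{4(H+Cd)}{\ln(T+1)}.
\]
\end{restatable}

To see why, call $\eta_i^{-1}\ln(1/X_a^t)$ the \emph{height} of strategy $a\in\cS_i$, as in Figure~\ref{fig:window}. By \eqref{eq:zs}, the sum of the $w_i$ over a window of $L$ rounds is at most the sum of the final heights, weighted by the frequencies of play in the window. Heights change at bounded speed, so a strategy whose final height is much larger than $L$ was unlikely to be played. A strategy whose final height is much smaller than $L$ contributes little per round. Thus each strategy matters only for window lengths comparable to its height, and averaging over many scales dilutes its effect. Appendix~\ref{app:main} gives the details.

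In a game without ties, $G$ has a positive lower bound on the compact set of profiles at distance at least $\varepsilon>0$ from $\cV$. The expected proportion of the first $T$ rounds spent in that set is therefore $O(1/\log T)$.

\section{Sample Paths and Regret}

The bound in Theorem~\ref{thm:average} does not depend on the initial profile. This lets us pass from distributions to individual trajectories, and also recover the classification of stationary distributions in \cite[Theorem~10]{BNP}.

\begin{restatable}{corollary}{PathCorollary}\label{cor:paths}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item with probability one, both conclusions of Theorem~\ref{thm:main} hold for the empirical measures $\frac1T\sum_{t=1}^T\delta_{X^t}$;
\item a distribution is stationary for \eqref{eq:mwu} if and only if it is a mixture of pure strategies.
\end{enumerate}
\end{restatable}

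The simulations in \cite[Section~5]{BNP} suggest that regret is sublinear even though the learning rates are fixed. For deterministic gradient descent, results of this kind were obtained in $2\times2$ games \cite{BP19} and in a class of symmetric games \cite{LPSW}. Let $u_i(x,\xi)=\sum_{a\in\cS_i}x_a(M\xi)_a$, and define
\begin{equation}\tag{Regret}
R_i(T)=\max_{a\in\cS_i}\sum_{t=0}^T\big[(M\xi^t)_a-u_i(X^t,\xi^t)\big].
\end{equation}

\begin{restatable}{corollary}{RegretCorollary}\label{cor:regret}
Fix a network zero-sum game, positive learning rates and a deterministic, fully mixed initial profile. Then $\E\max\{R_i(T),0\}=O(T/\log T)$ for every agent $i$.
\end{restatable}

Both corollaries are proved in Appendix~\ref{app:cor}. Neither is needed for Theorem~\ref{thm:main}.

\section{Conclusion}

Concentration on pure strategies comes from using \eqref{eq:zs} twice. Applied to the current profile, it shows that $G$ is positive unless play is pure. Applied to the empirical play in a window, it shows that $G$ is small on average.

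The argument uses the exponential form of MWU, and we have not treated the separate results of \cite{BNP} on convergence to the boundary, some of which allow other regularizers. Nor do we claim that our rate is sharp: the experiments in \cite{BNP} point to regret near $\sqrt T$, well below our bound.

\appendix

\section{Proof of Concentration on Pure Strategies}\label{app:main}

\GapLemma*

\begin{proof}
The expectation defining $G$ is a finite sum of continuous functions of $x$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
w_i(x,\xi)\ge\sum_{a\in\cS_i}x_a(M\xi)_a.
\end{equation}
Summing over $i$ and averaging over $\xi\sim x$ yields $G(x)\ge\langle x,Mx\rangle=0$. If $x\notin\cV$, some agent $i$ gives positive probability to two strategies. Without ties their payoffs differ, so \eqref{eq:jensen} is strict for that agent and every $\xi$.
\end{proof}

\AverageTheorem*

\begin{proof}
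By conditioning, we may take $X^0$ to be deterministic. A strategy with probability zero keeps probability zero, and deleting it neither changes $G(X^t)$ nor increases $H$, $C$ or $d$. So we may also take $X^0$ to be fully mixed. For $a\in\cS_i$, put
\[
\ell_a^t=\frac1{\eta_i}\ln\frac1{X_a^t}\ \ge0,
\qquad
w_i^t=w_i(X^t,\xi^t).
\]
Taking logarithms in \eqref{eq:mwu} and using $w_i^t\le\max_{b\in\cS_i}(M\xi^t)_b$, we obtain
\begin{equation}\label{eq:step}
\ell_a^{t+1}-\ell_a^t=w_i^t-(M\xi^t)_a\le C.
\end{equation}

\emph{One window.}
Fix an integer $t\ge1$ and a real number $L\ge1$. Let $I=\{m,\dots,t-1\}$ be the set of rounds $r\ge0$ with $1\le t-r\le L$, and let $p=|I|^{-1}\sum_{r\in I}\xi^r\in\cX$ be the empirical play in $I$. Multiply the equality in \eqref{eq:step} by $p_a$, and sum over all strategies and all rounds in $I$. The payoff terms add up to $|I|\langle p,Mp\rangle=0$, so on every sample path
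\begin{equation}\label{eq:window}
\sum_{r\in I}\sum_i w_i^r=\langle p,\ell^t-\ell^m\rangle\le\langle p,\ell^t\rangle=\frac1{|I|}\sum_{r\in I}\langle\xi^r,\ell^t\rangle.
\end{equation}
For $r\in I$, \eqref{eq:step} gives $\ell_a^t\le\ell_a^r+CL$. Hence $\ell_a^t\le2\ell_a^r$ or $\ell_a^t\le2CL$, and since $\xi_a^r\in\{0,1\}$,
\[
\langle\xi^r,\ell^t\rangle\le2\langle\xi^r,\ell^r\rangle+\sum_a\ell_a^t\,\one\{\ell_a^t\le2CL\}.
\]
The vector $\ell^r$ is determined before $\xi^r$ is drawn, and a distribution on $\cS_i$ has entropy at most $\ln|\cS_i|$. Therefore $\E\langle\xi^r,\ell^r\rangle=\E\langle X^r,\ell^r\rangle\le H$. Also $\E\sum_iw_i^r=\E\,G(X^r)$ by the definition of $G$. Taking expectations in \eqref{eq:window} now gives
\begin{equation}\label{eq:scale}
\sum_{r=0}^{t-1}\one\{t-r\le L\}\,\E\,G(X^r)\le2H+\sum_a\E\big[\ell_a^t\,\one\{\ell_a^t\le2CL\}\big].
\end{equation}

\emph{All windows.}
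Integrate \eqref{eq:scale} against the probability measure $dL/L^2$ on $[1,\infty)$. This measure gives mass $\min\{1,1/v\}$ to $\{L\ge v\}$ for each $v>0$. In particular, $z\,\one\{z\le2CL\}$ has integral at most $2C$ for every $z\ge0$. Thus
\[
\sum_{r=0}^{t-1}\frac{\E\,G(X^r)}{t-r}\le2H+2Cd.
\]
Sum this over $t=1,\dots,2T$. All terms are nonnegative by Lemma~\ref{lem:gap}, and for $1\le r\le T$ the total coefficient of $\E\,G(X^r)$ is at least $1+\frac12+\dots+\frac1T\ge\ln(T+1)$. Hence
\[
\ln(T+1)\sum_{r=1}^T\E\,G(X^r)\le4T(H+Cd).\qedhere
\]
\end{proof}

\MainTheorem*

\begin{proof}
Every sequence of probability measures on a compact metric space has a weakly convergent subsequence \cite[Theorem~5.1]{Billingsley}, which gives the first claim. If $\mu_{T_k}\to\mu$, then continuity of $G$ and Theorem~\ref{thm:average} give $\int G\,d\mu=\lim_k\int G\,d\mu_{T_k}=0$. By Lemma~\ref{lem:gap}, $G$ is nonnegative and is positive outside $\cV$, so $\mu(\cV)=1$.
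\end{proof}

\section{Proofs for Sample Paths and Regret}\label{app:cor}

\PathCorollary*

\begin{proof}
(1) Fix an integer $K\ge1$, and let $B_k=\frac1K\sum_{t=kK+1}^{(k+1)K}G(X^t)$ for $k\ge0$. Applying Theorem~\ref{thm:average} to the process restarted at $X^{kK}$ gives
\[
\E[B_k\mid\cF_{kK}]\le\frac{4(H+Cd)}{\ln(K+1)}.
\]
The variables $B_k-\E[B_k\mid\cF_{kK}]$ are uniformly bounded martingale differences, and the averages of any such sequence tend to zero almost surely \cite{Azuma}. Since $G$ is bounded, an incomplete last block is negligible. Hence, almost surely,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TG(X^t)\le\frac{4(H+Cd)}{\ln(K+1)}.
\]
Letting $K\to\infty$ shows that $\frac1T\sum_{t=1}^TG(X^t)\to0$ almost surely. On this event, the proof of Theorem~\ref{thm:main} applies unchanged to the empirical measures.

(2) If $\pi$ is stationary and $X^0$ has law $\pi$, then $\mu_T=\pi$ for all $T$, so $\pi(\cV)=1$ by Theorem~\ref{thm:main}. Conversely, \eqref{eq:mwu} fixes every point of $\cV$.
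\end{proof}

\RegretCorollary*

\begin{proof}
For $a\in\cS_i$, summing the equality in \eqref{eq:step} and using $\ell_a^{T+1}\ge0$ gives $\sum_{t=0}^T(M\xi^t)_a\le\ell_a^0+\sum_{t=0}^Tw_i^t$. By \eqref{eq:jensen}, every difference $w_j^t-u_j(X^t,\xi^t)$ is nonnegative. Therefore
\[
\max\{R_i(T),0\}\le\max_a\ell_a^0+\sum_{t=0}^T\sum_{j=1}^N\big[w_j^t-u_j(X^t,\xi^t)\big].
\]
Given $\cF_t$, the inner sum has expectation $G(X^t)-\langle X^t,MX^t\rangle=G(X^t)$. By Theorem~\ref{thm:average},
\[
\E\max\{R_i(T),0\}\le\max_a\ell_a^0+G(X^0)+\frac{4(H+Cd)\,T}{\ln(T+1)}.\qedhere
\]
\end{proof}

\end{document}
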